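# A compactness proof of Meng's theorem on the Moreau–Yosida regularization of Lagrangian-dual functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\eta$ be the Moreau–Yosida regularization of the dual function obtained by relaxing the linear equations of a convex program with $C^2$ data, where the remaining constraints define a bounded set. Meng proved that $\eta$ is locally piecewise $C^2$, with semismooth gradient, under two constraint qualifications (MFCQ and GAIPCQ) and a strong second-order sufficient condition. We give a short proof, with the hypotheses imposed only at the parameter under consideration. It covers finitely many compact sets of critical points by implicit-function neighborhoods, and it needs no stability theory for solutions, multipliers or index sets. Under an additional range condition, the same construction shows that every generalized Hessian of $\eta$ is positive definite.

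**Keywords** Lagrangian dual · Moreau–Yosida regularization · Piecewise $C^k$ functions · Semismoothness · Critical values

**Mathematics Subject Classification** 90C25 · 90C31 · 49J52

## 1 Introduction

We study the convex program

$$
\min\{f(x) : x\in\mathcal F,\ Ax=a\},\qquad \mathcal F:=\{x\in\mathbb R^n: f_i(x)\le 0,\ i=1,\dots,\theta\}, \tag{1}
$$

where $f,f_1,\dots,f_\theta$ are convex $C^2$ functions, $\mathcal F$ is nonempty and bounded, and $A\in\mathbb R^{m\times n}$. In multistage stochastic programming the equations $Ax=a$ couple the scenarios. Relaxing them gives the dual function

$$
\varphi(w):=\max_{x\in\mathcal F}\{w^T(Ax-a)-f(x)\},
$$

which is finite and convex but usually not differentiable. Fix a symmetric positive definite matrix $M$ and write $\|w\|_M^2=w^TMw$. The Moreau–Yosida regularization

$$
\eta(v):=\min_{w\in\mathbb R^m}\Big\{\varphi(w)+\tfrac12\|w-v\|_M^2\Big\} \tag{2}
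$$

has the same minimizers as $\varphi$ and a Lipschitz gradient $g:=\nabla\eta$. The superlinear convergence theory of Newton-type methods for minimizing $\eta$ rests on semismoothness and BD-regularity of $g$ [3,13].

Sun and Han [19] and Mifflin, Qi and Sun [9] studied such gradients for finite maxima and for piecewise $C^2$ convex functions, respectively. Meng and Zhao [7] treated constrained problems, and Meng et al. [8] treated the dual of (1) with affine $f$. For nonlinear $f$, Meng [6, Propositions 8 and 9] proved that $\eta$ is locally piecewise $C^2$ and $g$ is semismooth. The hypotheses concern an auxiliary parametric program. They are the Mangasarian–Fromovitz constraint qualification (MFCQ), a weakening of the constant rank condition called GAIPCQ, and the strong second-order sufficient condition.

The closest general results are those of Ralph and Dempe [14] and Pang and Ralph [12], who obtained piecewise smooth solution maps under the constant rank condition; see [11] for a recent survey. The established method follows the solution as the parameter moves. One first obtains its continuity, for instance from the stability theorems of Kojima [5] or Robinson [15]. One then shows that the index sets supporting nearby multipliers also occur at the reference parameter. Finally one proves that those multipliers converge, so that they can be identified with implicit functions. The proof in [6] also treats three cases according to the position of the parameter, and joins them by an extension statement for $C^2$ functions.

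Our proof omits all of these steps. For each index set $K$, we collect the Karush–Kuhn–Tucker (KKT) points supported on $K$ at which the constraints in $K$ are active with independent gradients, and we take the *closure* of this set. Each hypothesis then has a direct role:

- MFCQ supplies multipliers and makes the closure compact.
- GAIPCQ says that independence survives in the closure, over the reference parameter.
- The second-order condition makes these points nondegenerate critical points of a Lagrangian.

A finite covering finishes the proof. The main result, Proposition 3, contains Meng's theorem. It needs the hypotheses at one parameter only, and it uses neither the full row rank of $A$ nor the nonvanishing of multipliers assumed in [6, Assumption 3].

The individual tools are known. Multipliers with independent support, and the implicit functions attached to them, are used in [6,9,12,14]. The covering argument is the familiar one for preimages of a regular value in differential topology [10, §1]. Our contribution is to apply it to the closures above, where it replaces the stability analysis.

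Section 2 fixes the terminology. Section 3 proves the main result, Section 4 treats BD-regularity, and Section 5 concludes.

## 2 Preliminaries

If $p$ is the unique minimizer in (2), then

$$
g(v)=M(v-p); \tag{3}
$$

see [4, Chap. XV]. Let $\partial_Bg(v)$ be the set of limits of Jacobians of $g$ along sequences of differentiability points tending to $v$. Its convex hull is Clarke's generalized Jacobian $\partial g(v)$ [1].

**Definition 1** A locally Lipschitz map $G$ is *semismooth* at $v$ if, for every $h$, the limit of $Wh'$ exists as $h'\to h$ and $t\downarrow0$ with $W\in\partial G(v+th')$ [13].

**Definition 2** A continuous map $G$ on an open set $U$ is *piecewise $C^k$* if there are finitely many $C^k$ maps $G_j$ on $U$ such that $G(v)\in\{G_j(v)\}_j$ for all $v\in U$.

A piecewise $C^1$ map is locally Lipschitz and semismooth, and satisfies

$$
\partial G(v)\subseteq\operatorname{conv}\{JG_j(v)\}_j, \tag{4}
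$$

where $J$ denotes the Jacobian; see [2, Sects. 4.6 and 7.4] and [18, Chap. 4]. As in [6], these general facts enter only after piecewise smoothness has been proved.

The auxiliary program is

$$
(P_v)\qquad \max_{x\in\mathcal F}\ \psi(v,x),\qquad \psi(v,x):=v^T(Ax-a)-\tfrac12\|Ax-a\|_{M^{-1}}^2-f(x).
$$

Up to a term independent of $x$, this is the program of [6, (8)] with $u=A^T(v+M^{-1}a)$. A *KKT point* of $(P_v)$ is a pair $(x,\lambda)$ with

$$
x\in\mathcal F,\qquad \lambda\ge0,\qquad \lambda_if_i(x)=0\ \text{ for all } i,\qquad \nabla_x\psi(v,x)=\sum_i\lambda_i\nabla f_i(x).
$$

Put $I(x):=\{i:f_i(x)=0\}$. MFCQ holds at $x\in\mathcal F$ if some $y$ satisfies $\nabla f_i(x)^Ty<0$ for all $i\in I(x)$. In that case $s=x+ty$, for small $t>0$, is a *Slater point*: $f_i(s)<0$ for all $i$.

**Definition 3** ([6]) The *generalized affine independence preserving constraint qualification* (GAIPCQ) holds at $x\in\mathcal F$ if the following is true for each $K\subseteq I(x)$. Whenever $x$ is a limit of points $x^k\in\mathcal F$ with $K\subseteq I(x^k)$ and $\{\nabla f_i(x^k)\}_{i\in K}$ linearly independent, the family $\{\nabla f_i(x)\}_{i\in K}$ is linearly independent.

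**Definition 4** A KKT point $(x,\lambda)$ satisfies the *strong second-order sufficient condition* (SSOSC) if

$$
V(x,\lambda):=A^TM^{-1}A+\nabla^2f(x)+\sum_i\lambda_i\nabla^2f_i(x)
$$

is positive definite on $\{d:\nabla f_i(x)^Td=0\text{ whenever }\lambda_i>0\}$.

We use two textbook theorems [16, Sects. 28 and 17].

- *The KKT theorem.* If $(x,\lambda)$ is a KKT point, then $x$ solves $(P_v)$. If a Slater point exists, every solution belongs to a KKT point.
- *Carathéodory's theorem for cones.* A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent, possibly empty, subfamily.

## 3 Piecewise smoothness of $\eta$ and $g$

The following assumptions are in force from now on.

**Assumption 1** The functions $f,f_1,\dots,f_\theta$ are convex and $C^2$ on $\mathbb R^n$, and $\mathcal F$ is bounded.

**Assumption 2** There is a Slater point $s$. (MFCQ at any one feasible point suffices.)

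We first express $\eta$ through $(P_v)$. This is the classical relation between the regularized dual and the augmented Lagrangian [17]; see also [6, Proposition 1]. It can be checked without a minimax theorem.

**Proposition 1** *If $x$ solves $(P_v)$, then $\eta(v)=\psi(v,x)$ and $g(v)=Ax-a$.*

*Proof* Put $r=Ax-a$ and $p=v-M^{-1}r$. For every $w$,

$$
\varphi(w)+\tfrac12\|w-v\|_M^2\ \ge\ w^Tr-f(x)+\tfrac12\|w-v\|_M^2\ =\ \psi(v,x)+\tfrac12\|w-p\|_M^2 .
$$

The concave functions $y\mapsto p^T(Ay-a)-f(y)$ and $\psi(v,\cdot)$ have the same gradient at $x$. Since $x$ maximizes the second over the convex set $\mathcal F$, it also maximizes the first. The inequality is therefore an equality at $w=p$. Hence $p$ is the minimizer in (2) and $\eta(v)=\psi(v,x)$. By (3), $g(v)=r$. □

### 3.1 Second-order properties of critical values

The next lemma is a statement of calculus and involves no optimization problem.

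**Lemma 1** *Let $L(v,z)$ be a $C^2$ function on $\mathbb R^m\times\mathbb R^N$, let $Z$ be a compact set on which $\nabla_zL=0$, and let $\bar v\in\mathbb R^m$. Suppose that $\nabla^2_{zz}L(\bar v,z)$ is nonsingular whenever $(\bar v,z)\in Z$. Then there are an open neighborhood $U$ of $\bar v$ and finitely many (possibly no) $C^1$ maps $z_j:U\to\mathbb R^N$ such that:*

*(i) $(\bar v,z_j(\bar v))\in Z$, and $\nabla_zL(v,z_j(v))=0$ on $U$;*

*(ii) every $(v,z)\in Z$ with $v\in U$ satisfies $z=z_j(v)$ for some $j$;*

*(iii) each critical value $v\mapsto L(v,z_j(v))$ is $C^2$, with gradient $\nabla_vL(v,z_j(v))$.*

*Proof* By the implicit function theorem, each point $(\bar v,z)\in Z$ has an open neighborhood $U'\times W'$ in which the zero set of $\nabla_zL$ is the graph of a $C^1$ map $U'\to W'$. These points form a compact set, so finitely many such neighborhoods $U_j\times W_j$, with maps $z_j$, cover them.

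The part of $Z$ left uncovered is compact. Its projection $E$ to $\mathbb R^m$ is therefore closed, and $\bar v\notin E$. The set $U:=(\mathbb R^m\setminus E)\cap\bigcap_jU_j$ gives (i) and (ii).

By the chain rule and (i), the gradient of $L(v,z_j(v))$ is $\nabla_vL(v,z_j(v))$. This is a $C^1$ map, which proves (iii). □

### 3.2 Compact sets of KKT points

Fix $\bar v\in\mathbb R^m$. For each $K\subseteq\{1,\dots,\theta\}$, including $K=\emptyset$, define

$$
L_K(v,x,\lambda):=\psi(v,x)-\sum_{i\in K}\lambda_if_i(x),\qquad \lambda\in\mathbb R^K .
$$

We extend $\lambda$ by zeros when a full multiplier is needed. Consider the conditions

$$
\|v-\bar v\|\le1,\qquad x\in\mathcal F,\qquad\lambda\ge0,\qquad\nabla_{(x,\lambda)}L_K(v,x,\lambda)=0. \tag{5}
$$

The last three say exactly that $(x,\lambda)$ is a KKT point of $(P_v)$ with $K\subseteq I(x)$. Set

$$
Z_K:=\operatorname{cl}\big\{(v,x,\lambda):\ (5)\text{ holds and }\{\nabla f_i(x)\}_{i\in K}\text{ is linearly independent}\big\}.
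$$

The conditions (5) are closed, so they hold throughout $Z_K$. Proposition 1 then gives

$$
\eta(v)=L_K(v,x,\lambda),\qquad g(v)=\nabla_vL_K(v,x,\lambda)\qquad\text{for all }(v,x,\lambda)\in Z_K. \tag{6}
$$

**Proposition 2** *Under Assumptions 1 and 2, the following hold.*

*(i) Each $v$ with $\|v-\bar v\|\le1$ is the first component of a point of some $Z_K$.*

*(ii) Each $Z_K$ is compact.*

*(iii) Let $(\bar v,x,\lambda)\in Z_K$. If GAIPCQ holds at $x$ and SSOSC holds at $(x,\lambda)$, then the Hessian of $L_K$ with respect to $(x,\lambda)$ is nonsingular at this point.*

*Proof* (i) Since $\mathcal F$ is compact, $(P_v)$ has a solution $x$. By the KKT theorem, $\nabla_x\psi(v,x)$ is a nonnegative combination of active gradients. By Carathéodory's theorem these may be taken linearly independent. Let $K$ be their index set and $\lambda$ their coefficients.

(ii) Only $\lambda$ needs a bound, and the usual Slater estimate provides it. By (5), $x$ maximizes the concave function $L_K(v,\cdot,\lambda)$ on $\mathbb R^n$. Comparing its values at $s$ and $x$ gives

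$$
\sum_{i\in K}\lambda_i\,|f_i(s)|\le\psi(v,x)-\psi(v,s).
$$

The right side is bounded for $\|v-\bar v\|\le1$ and $x\in\mathcal F$, while $\lambda_i\ge0$ and $|f_i(s)|>0$.

(iii) Let $R$ be the matrix with columns $\nabla f_i(x)$, $i\in K$, and let $V=V(x,\lambda)$. By the definition of $Z_K$, the point $x$ is a limit of feasible points at which the constraints in $K$ are active with independent gradients. By GAIPCQ, the columns of $R$ are independent. The Hessian is

$$
-\begin{pmatrix}V&R\\R^T&0\end{pmatrix}.
$$

If $(d,\mu)$ lies in its kernel, then $R^Td=0$ and $d^TVd=-d^TR\mu=0$. Since $\lambda$ is supported in $K$, SSOSC gives $d=0$. Then $R\mu=0$, so $\mu=0$. □

### 3.3 The main result

**Proposition 3** *Let Assumptions 1 and 2 hold, and let $\bar v\in\mathbb R^m$. Suppose that GAIPCQ holds at every solution of $(P_{\bar v})$ and SSOSC holds at every KKT point of $(P_{\bar v})$. Then there are an open neighborhood $U$ of $\bar v$ and finitely many functions $\eta_j\in C^2(U)$ such that*

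$$
(\eta(v),g(v))\in\{(\eta_j(v),\nabla\eta_j(v))\}_j\qquad\text{for all }v\in U. \tag{7}
$$

*In particular, $\eta$ is piecewise $C^2$ on $U$, and $g$ is piecewise $C^1$ and semismooth on $U$.*

*Proof* By Proposition 2(ii) and (iii), Lemma 1 applies to each pair $(L_K,Z_K)$, with $z=(x,\lambda)$. Let $U$ be the intersection of the resulting $2^\theta$ neighborhoods with the open unit ball about $\bar v$. Let $\{\eta_j\}$ be the finite list of all the resulting critical value functions.

Let $v\in U$. By Proposition 2(i), some $Z_K$ contains a point $(v,x,\lambda)$. By Lemma 1(ii), this point lies on the graph of one of the maps constructed for $L_K$. Now (6) and Lemma 1(iii) give (7). The last assertion follows because $\eta$ and $g$ are continuous and piecewise $C^1$ maps are semismooth. □

*Remark 1* Propositions 8 and 9 of [6] assume, for every parameter $u$, MFCQ and GAIPCQ at the solution and SSOSC at every KKT point. The solution is indeed unique, since SSOSC makes it a strict local maximizer of a concave program. MFCQ gives Assumption 2. Proposition 3 therefore applies at every $\bar v$ and yields both results in full.

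*Remark 2* Lemma 1 does not contain a continuity theorem for solutions. For example, it applies at $\bar v=0$ to $L(v,z)=vz-(z^2-1)^2$, with $Z$ the set of pairs $(v,z)$ such that $|v|\le1$ and $z$ maximizes $L(v,\cdot)$. Here the maximizer jumps from $-1$ to $1$ as $v$ crosses $0$.

## 4 BD-regularity of $g$

**Definition 5** The map $g$ is *BD-regular* at $v$ if all matrices in $\partial_Bg(v)$ are nonsingular.

The regularity results of [6] follow by differentiating the critical point equations once. No explicit formula for the Hessians of the pieces is needed.

**Proposition 4** *In addition to the hypotheses of Proposition 3, suppose that $\operatorname{rank}A=m$ and that the solution $x$ of $(P_{\bar v})$ satisfies*

$$
\operatorname{range}(A^T)\cap\operatorname{span}\{\nabla f_i(x):i\in I(x)\}=\{0\}. \tag{8}
$$

*Then every matrix in $\partial g(\bar v)$ is symmetric and positive definite. In particular, $g$ is BD-regular at $\bar v$.*

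*Proof* By (4) and (7), it suffices to show that each $\nabla^2\eta_j(\bar v)$ is positive definite. By construction, $\nabla\eta_j(v)=Ax(v)-a$, where $(x(v),\lambda(v))$ is a $C^1$ family of critical points of some $L_K(v,\cdot,\cdot)$ with $(\bar v,x(\bar v),\lambda(\bar v))\in Z_K$. In particular $x(\bar v)=x$. Define $V$ and $R$ at this point as in Proposition 2.

Let $e\ne0$, and let $(d,\mu)$ be the derivative of $(x(\cdot),\lambda(\cdot))$ at $\bar v$ in the direction $e$. Differentiating $\nabla_{(x,\lambda)}L_K=0$ gives

$$
Vd+R\mu=A^Te,\qquad R^Td=0.
$$

If $d=0$, then $A^Te=R\mu$, which is impossible by (8) and the rank assumption. Hence $d\neq0$, and SSOSC gives

$$
e^T\nabla^2\eta_j(\bar v)e=e^TAd=d^TVd>0.\qquad\square
$$

*Remark 3* Choose $K\subseteq I(x)$ indexing a basis of the span in (8). For the facet defined by $K$, the hypothesis of [6, Proposition 13] is exactly (8). The hypothesis of [6, Proposition 12] asks that a matrix $S(S^THS)^{-1}S^T$ be positive definite on $\operatorname{range}(A^T)$, where $S^T\nabla f_i(x)=0$ for $i\in K$. This matrix vanishes on the span in (8), so that hypothesis also implies (8). Thus Proposition 4 contains both results.

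## 5 Conclusion

For convex $C^2$ data with $\mathcal F$ bounded, we have shown that Slater's condition, together with GAIPCQ and SSOSC at one parameter, makes $\eta$ piecewise $C^2$ and $g$ semismooth near that parameter. The pieces are critical values of the Lagrangians $L_K$, and finitely many suffice because the sets $Z_K$ are compact. Interior solutions and vanishing multipliers need no separate treatment. If $A$ has full row rank and (8) holds, the same pieces show that every generalized Hessian of $\eta$ at that parameter is positive definite.
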